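# A CAP CRITERION FOR ACCELERATING DETERMINISTIC METHODS IN STRONGLY CONVEX MINIMIZATION OVER FIXED-POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth strongly convex function $f$ over $X\cap\mathrm{Fix}(T)$, where $X$ is a bounded closed convex subset of a Hilbert space and $T$ is nonexpansive. We count the evaluations of $T$ that a deterministic method needs, in the worst case over $T$, to find $x\in X$ with $\|x-Tx\|\le\varepsilon$ and $f(x)$ at most the optimal value. For every $X$ and every $p\in[1,2]$, we prove that this number is $O(\varepsilon^{-p})$ up to logarithms if and only if a geometric index of the caps of $X$ obeys the same bound. The criterion does not involve $f$. When the space is infinite-dimensional and $X$ has interior points, it determines the optimal exponent, and every exponent in $[1,2]$ occurs. For the unit ball of $\ell^q$ in $\ell^2$, $1\le q<2$, the exponent is $q$. Computation other than evaluating $T$ is not counted.

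*2020 Mathematics Subject Classification.* 47H09, 65K10, 68Q25, 90C25.

*Key words and phrases.* Fixed point set, nonexpansive operator, hybrid steepest descent, oracle complexity, cap of a convex set.

## 1. Introduction

Let $H$ be a real Hilbert space, and suppose that a strongly convex function $f$ is to be minimized over a closed convex set. Goldstein's method [5] requires the projection onto that set. Yamada's hybrid steepest descent method [18] requires only a nonexpansive operator $T$ whose fixed points form the set. To make it faster, Iiduka and Yamada [7] used the conjugate gradient direction
$$d_{n}=-\nabla f(x_n)+\beta_nd_{n-1}.$$
Their analysis assumes that the gradients stay bounded. Nimana, Paeko and Petrot [13] avoided this assumption by passing to the problem
$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X\cap \mathrm{Fix}(T)\end{array}\tag{1.1}$$
with a bounded set $X$. They proved strong convergence, without a rate, of the iteration
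$$x_{n+1}=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big).\tag{1.2}$$

Since the purpose of the direction $d_n$ is speed, one wants to know how fast (1.1) can be solved at all. Without the set $X$, Halpern's iteration [6] reduces the residual $\|x-Tx\|$ at the rate $1/n$; see Sabach and Shtern [16] and Lieder [9]. This rate is optimal [14], even if derivatives of $T$ are available [8]. With the set $X$, which $T$ need not preserve, the usual Fejér argument gives only $1/\sqrt n$. Applying Halpern's iteration to $P_XT$ controls a different residual. Likewise, the bounds of Samadi and Yousefian [17] for variational inequality constraints concern a gap function.

In this paper we decide, for each individual set $X$ and up to logarithms, which rates between $1/\sqrt n$ and $1/n$ deterministic methods can attain. We work under the hypotheses of [13]:

- (A1) $f:H\to\mathbb R$ is $\alpha$-strongly convex and has a Lipschitz continuous gradient.
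- (A2) $T:H\to H$ is nonexpansive.
- (A3) $X$ is bounded, closed and convex, and $X\cap\mathrm{Fix}(T)\ne\emptyset$.

We exclude the trivial case in which $X$ is a point. Let $f^*$ be the optimal value of (1.1). An *$\varepsilon$-solution* is a point $x$ with
$$x\in X,\qquad f(x)\le f^*,\qquad \|x-Tx\|\le\varepsilon .$$
A *method* is a deterministic rule that knows $f$, $X$ and $\varepsilon$, evaluates $T$ at adaptively chosen points of $H$, and returns a point. Let $N(\varepsilon)$ be the least number of evaluations with which some method returns an $\varepsilon$-solution for every admissible $T$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log(1/\varepsilon)$.

Theorem 3.2 bounds $N(\varepsilon)$ from both sides in terms of the *caps* of $X$, the pieces cut off by hyperplanes. For infinite-dimensional $H$ and every $f$ satisfying (A1), it gives the following values.

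| The set $X$ | $N(\varepsilon)$ |
|---|---|
| an intersection of balls of bounded radii, with interior points | $\widetilde\Theta(\varepsilon^{-1})$ |
| a half-ball | $\widetilde\Theta(\varepsilon^{-2})$ |
| $\{(u,s)\in H_0\times\mathbb R:\lVert u\rVert^q+\lvert s\rvert^q\le1\}$, $q\ge2$ | $\widetilde\Theta(\varepsilon^{-2+2/q})$ |
| the unit ball of $\ell^q$ in $\ell^2$, $1\le q<2$ | $\widetilde\Theta(\varepsilon^{-q})$ |

Thus the set $X$, introduced as a safeguard, decides the rate. The lower bounds apply to (1.2) with any deterministic choice of directions and parameters.

Several tools come from earlier work. The tree height used below is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari [15], which extends Littlestone's dimension [10]. To our recollection, the preprint [11] uses this dimension to bound the complexity of Lipschitz convex minimization, including over $\ell^q$ balls. We claim no novelty for that connection or for the height estimate for those balls. Our lower bound is a resisting-oracle argument [12], modelled on the shift operator in [14]. The new contribution is the reduction of (1.1) to caps, in both directions.

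## 2. Preliminaries

We write $P_C$ for the projection onto a closed convex set $C$. If $T$ is nonexpansive, then $A:=I-T$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2\qquad(x,y\in H).\tag{2.1}$$

**Proposition 2.1** (see [1]).

(i) *(Kirszbraun–Valentine) A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

(ii) *(Browder) A nonexpansive self-map of a nonempty bounded closed convex subset of $H$ has a fixed point.*

**Definition 2.2.** Sets $Y^+,Y^-\subset H$ are *$\gamma$-separated* if some unit vector $e$ satisfies $\langle e,y^+-y^-\rangle\ge\gamma$ for all $y^\pm\in Y^\pm$. A *$\gamma$-tree* of height $0$ is a singleton. A $\gamma$-tree of height $n+1$ is the union of two $\gamma$-separated $\gamma$-trees of height $n$, called its halves. We denote by $\mathrm{ht}(S,\gamma)$ the largest height of a $\gamma$-tree contained in $S$, with $\mathrm{ht}(\emptyset,\gamma)=-1$.

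A tree of height $n$ has $2^n$ points. The height $\mathrm{ht}(S,\gamma)$ is translation invariant, nondecreasing in $S$ and nonincreasing in $\gamma$.

**Proposition 2.3.**

(i) *If $S$ lies in a ball of radius $r$, then $\mathrm{ht}(S,\gamma)\le4r^2/\gamma^2$.*

(ii) *If $e_1,\dots,e_n$ are orthonormal, the points $\frac\gamma2\sum_i\pm e_i$ form a $\gamma$-tree of height $n$. Hence $\mathrm{ht}(S,\gamma)\ge\lfloor4r^2/\gamma^2\rfloor$ if $S$ contains an infinite-dimensional ball of radius $r$.*

(iii) *If $U$ is a subset of a $\gamma$-tree of height $n$ and $|U|\ge2$, then $U$ has two $\gamma$-separated subsets, each with at least $|U|/(2n)$ points.*

*Proof.* The means of the two halves of a tree are at distance at least $\gamma$. By induction, the uniform distribution on a tree of height $n$ has variance at least $n\gamma^2/4$. This gives (i). For (ii), split according to the last sign.

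For (iii), descend $n$ times, each time into a half containing at least as many points of $U$ as the other. The discarded halves together contain $|U|-1\ge|U|/2$ points of $U$. One of them contains at least $|U|/(2n)$ points, and so does its sibling. □

At a logarithmic cost, the separating directions can be made orthogonal.

**Proposition 2.4.** *Let $U_0$ be a $\gamma$-tree of height $n\ge1$ and diameter at most $D$. Let $u_0\in H$ and*
$$k\le \frac{n}{6\log_2(3D/\gamma)}.$$
*Then the following can be carried out for $j=1,\dots,k$. Given an arbitrary $u_j\in H$, we find a unit vector $e_j$ orthogonal to $u_0,\dots,u_j,e_1,\dots,e_{j-1}$ and nonempty sets $U_j^\pm\subset U_{j-1}$ such that*
$$\langle e_j,y^+-y^-\rangle\ge\gamma/2\qquad(y^\pm\in U_j^\pm).$$
*Either of the two sets may then be chosen as $U_j$.*

*Proof.* Put $K=\lceil3D\sqrt n/\gamma\rceil$. Since $\gamma\le D$ and $n\le4D^2/\gamma^2$, we have $2nK^2\le(3D/\gamma)^6$. Therefore $(2nK^2)^k\le2^n$. We maintain the bound $|U_j|\ge2^n/(2nK^2)^j$.

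Let $V_0=\{0\}$ and $V_j=\mathrm{span}\{u_0,\dots,u_j,e_1,\dots,e_{j-1}\}$. Extend the orthonormal basis chosen for $V_{j-1}$ to one for $V_j$, which adds at most two vectors. By the pigeonhole principle, there is $U\subset U_{j-1}$ with $|U|\ge|U_{j-1}|/K^2\ge2$ on which each new coordinate varies by at most $D/K$. The old coordinates already have this property. Hence
$$\operatorname{diam}P_{V_j}U\le\sqrt{2n}\,D/K\le\gamma/2 .$$
Proposition 2.3(iii) gives sets $U_j^\pm\subset U$ of the required size, $\gamma$-separated by a unit vector $e$. Then $\langle P_{V_j^\perp}e,y^+-y^-\rangle\ge\gamma/2$. Normalize $P_{V_j^\perp}e$ to obtain $e_j$. □

The next proposition is a weighted form of the Sauer-type recursion for trees; compare [2, 15].

**Proposition 2.5.** *Let $(\mathcal G_t)_{t=0}^k$ be a filtration on a finite probability space, with $\mathcal G_0$ trivial. Let $v_t(z)=b_t-\langle e_t,z\rangle$, where $\|e_t\|=1$ and $(e_t,b_t)$ is $\mathcal G_t$-measurable. For $r>0$, put*
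$$p_t(z)=\mathbb P\big(v_t(z)\ge r\mid\mathcal G_{t-1}\big).$$
*If $d\ge0$ is an integer and $\mathrm{ht}(S,r)\le d$, then*
$$\mathbb E\,\sup_{z\in S}\ \prod_{t=1}^k\mathbf 1_{\{v_t(z)\le0\}}\big(1+p_t(z)\big)\le(k+1)^d,$$
*where the supremum over the empty set is $0$.*

*Proof.* We prove the sharper bound $\Phi(k,d)=\sum_{i=0}^d\binom ki$, with $\Phi(k,-1)=0$, by induction on $k$. The cases $k=0$ and $S=\emptyset$ are clear.

Let $w_i$ be the possible values of the affine function $v_1$, with probabilities $\pi_i$. Set $S_i^-=S\cap\{w_i\le0\}$ and $S_i^+=S\cap\{w_i\ge r\}$. Let $\Pi(z)$ be the product over $t\ge2$. Since $p_1=\sum_i\pi_i\mathbf 1_{S_i^+}$ on $S$, the supremum is at most
$$\sup_{z\in S,\ v_1(z)\le0}\Pi(z)+\sum_i\pi_i\sup_{z\in S_i^+}\Pi(z).$$
Conditioning on $\mathcal G_1$ and using the induction hypothesis, we bound the expectation by
$$\sum_i\pi_i\Big[\Phi\big(k-1,\mathrm{ht}(S_i^-,r)\big)+\Phi\big(k-1,\mathrm{ht}(S_i^+,r)\big)\Big].$$
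The sets $S_i^\pm$ are $r$-separated, so at most one of them has height $d$. Each bracket is therefore at most $\Phi(k-1,d)+\Phi(k-1,d-1)=\Phi(k,d)$. □

We also need a known consequence of the regret bound for projected gradient steps; see [4, 19].

**Proposition 2.6.** *Let $Z$ be nonempty, bounded, closed and convex. Let a unit vector $e(x)$ be given for each $x\in Z$, and let $\theta>0$. Then there are $x_1,\dots,x_k\in Z$ such that*
$$\frac1k\sum_{i=1}^k\langle e(x_i),z-x_i\rangle\le\theta\qquad\text{for all }z\in Z.$$

*Proof.* Take $x_1\in Z$ and $x_{i+1}=P_Z(x_i+\theta e(x_i))$. Then
$$2\theta\langle e(x_i),z-x_i\rangle\le\|x_i-z\|^2-\|x_{i+1}-z\|^2+\theta^2.$$
Sum over $i\le k$, where $k>(\operatorname{diam}Z)^2/\theta^2$. □

We can now define the index.

**Definition 2.7.** Let $Z$ be nonempty, bounded, closed and convex. A *description* of $Z$ is a family $\mathcal F$ of pairs $(a,b)\in H\times\mathbb R$, with $\|a\|=1$, such that
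$$Z=\{x:\langle a,x\rangle\le b\text{ for all }(a,b)\in\mathcal F\}.$$
Its *caps of depth $\delta$* are the sets $Z(a,b,\delta)=\{z\in Z:\langle a,z\rangle\ge b-\delta\}$. The *cap index* and the *effective radius* are
$$\Gamma(\tau)=\sup_{(a,b)\in\mathcal F,\ \delta\ge\tau}\mathrm{ht}\big(Z(a,b,\delta),\sqrt{\tau\delta}\,\big),\qquad W(\varepsilon)=\sup_{\tau\ge\varepsilon}\tau\,\Gamma(\tau).$$

The *standard description* consists of all pairs $(a,\sup_{z\in Z}\langle a,z\rangle)$ with $\|a\|=1$. For any description, if $\operatorname{diam}Z\le D$, then
$$0\le\Gamma(\tau)\le\mathrm{ht}(Z,\tau)\le4D^2/\tau^2.\tag{2.2}$$
By Proposition 2.3(i), a cap of depth $\delta$ that lies in a ball of radius $\sqrt{2r\delta}$ contributes at most $8r/\tau$ to $\Gamma(\tau)$.

## 3. The proposed method and its convergence

We first present a method that looks for an approximate fixed point in a set $Z$, and then apply it to the level sets of $f$.

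Fix a set $Z$ with description $\mathcal F$, and numbers $D\ge\operatorname{diam}Z$ and $0<\eta\le D$. The function
$$\sigma(x)=\sup_{(a,b)\in\mathcal F}\big(\langle a,x\rangle-b\big)$$
is finite, convex and $1$-Lipschitz, and $Z=\{\sigma\le0\}$. For $z\in Z$, the ball of radius $-\sigma(z)$ about $z$ lies in $Z$. In particular $-\sigma(z)\le D$.

For each $x\in Z$, select any $(a_x,b_x)\in\mathcal F$ with $\langle a_x,x\rangle-b_x\ge\sigma(x)-\eta$. For $x,z\in Z$ and a unit vector $e$, define
$$\Delta(x,z)=\sigma(z)-\langle a_x,z\rangle+b_x+\eta,$$
$$\mathrm{Cut}(x,e)=\Big\{z\in Z:\langle e,z-x\rangle\ge\sqrt{\eta\,\Delta(x,z)}\Big\}.$$
The definition of $\sigma$ and its Lipschitz property give
$$\eta\le\Delta(x,z)\le2D+2\eta\le4D.\tag{3.1}$$

Finally, let $\mathcal R_0=\{\emptyset\}$. Let $\mathcal R_{n+1}$ consist of the sets $S\subset Z$ for which some $x\in Z$ satisfies $S\cap\mathrm{Cut}(x,e)\in\mathcal R_n$ for every unit vector $e$. Thus $\mathcal R_n$ consists of the sets that can be emptied by $n$ cuts, whatever their directions. Lemma 3.4 shows that $Z\in\mathcal R_n$ for some $n$.

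---

**Algorithm 1: Cap cutting method**

**Initialization:** Let $n$ be the least integer with $Z\in\mathcal R_n$. Set $S_0:=Z$ and $t:=1$.

**Step 1:** Choose $x_t\in Z$ such that $S_{t-1}\cap\mathrm{Cut}(x_t,e)\in\mathcal R_{n-t}$ for every unit vector $e$. Evaluate $Tx_t$. If $\|x_t-Tx_t\|\le7\eta$, return $x_t$.

**Step 2:** Set
$$d_t:=Tx_t-x_t-\eta a_{x_t},\qquad S_t:=S_{t-1}\cap\mathrm{Cut}(x_t,d_t/\|d_t\|).$$
If $t=n$, report failure. Otherwise increase $t$ by one and go to **Step 1**.

---

Now fix any description of $X$, and put
$$R=\frac1\alpha\sup_{x\in X}\|\nabla f(x)\|.$$
Strong monotonicity of $\nabla f$ gives $\operatorname{diam}X\le2R$. Let $x_0$ be the minimizer of $f$ on $X$. For $c\ge f(x_0)$, let $Z_c=\{x\in X:f(x)\le c\}$. We describe $Z_c$ by the inequalities describing $X$, together with the normalized forms of
$$f(w)+\langle\nabla f(w),x-w\rangle\le c\qquad(w\in X,\ \nabla f(w)\ne0).\tag{3.2}$$
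These hold on $Z_c$ by convexity, and a point $x\in X$ with $f(x)>c$ violates the one with $w=x$.

---

**Algorithm 2: Level bisection**

**Initialization:** Set $\eta:=\varepsilon/14$, $D:=2R$, $c_-:=f(x_0)$ and $c_+:=c_-+2\alpha R^2$. Run Algorithm 1 on $Z_{c_+}=X$ and call its output $x_+$.

**Step 1:** While $c_+-c_->\alpha\varepsilon^2/32$, run Algorithm 1 on $Z_c$ with $c=(c_-+c_+)/2$. If it returns a point, call that point $x_+$ and set $c_+:=c$. If it fails, set $c_-:=c$.

**Step 2:** Return the point of $[x_0,x_+]\cap Z_{c_-}$ nearest to $x_+$.

---

**Remark 3.1.** (i) The vector $d_t$ is a hybrid steepest descent direction for $\sigma$. It serves as the normal of a cut rather than as a step.

(ii) The choice in Step 1 of Algorithm 1 needs no further evaluations of $T$. We do not claim that it can be computed efficiently.

The main theorem is the following.

**Theorem 3.2.** *Assume (A1)–(A3). Let $\Gamma$ and $W$ belong to any description of $X$. Let $0<\varepsilon\le R$ and $\Lambda=\log_2(4R/\varepsilon)$. Then the deterministic complexity $N(\varepsilon)$ satisfies*
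$$\frac{\Gamma(128\varepsilon)}{6\Lambda}-1\ \le\ N(\varepsilon)\ \le\ C\Lambda^4\,\frac{R+W(\varepsilon/128)}{\varepsilon},$$
*where $C$ is an absolute constant. Algorithm 2 attains the upper bound.*

The proof rests on three lemmas. The first shows that the cuts never remove a certain regularized fixed point.

**Lemma 3.3.** *If $Z\cap\mathrm{Fix}(T)\ne\emptyset$, then Algorithm 1 does not fail.*

*Proof.* Let $\bar x\in Z\cap\mathrm{Fix}(T)$ and $A=I-T$. Let $B$ be a closed ball containing $Z$ in its interior. The map
$$x\mapsto\operatorname*{argmin}_{y\in B}\Big\{\eta\sigma(y)+\tfrac12\|y-Tx\|^2\Big\}$$
is a proximal map composed with $T$, so it is nonexpansive. By Proposition 2.1(ii) it has a fixed point $z\in B$. The optimality condition at $z$ is
$$\langle Az,y-z\rangle\ge\eta\big(\sigma(z)-\sigma(y)\big)\qquad(y\in B).\tag{3.3}$$
For $y=\bar x$, the left side is nonpositive by (2.1). Hence $\sigma(z)\le\sigma(\bar x)\le0$, and $z\in Z$. Since $z$ is interior to $B$, we may take $y=z-\theta Az$ with small $\theta>0$. This gives $\|Az\|\le\eta$.

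Let $x\in Z$ have residual $r=\|Ax\|>7\eta$, and put $d=-Ax-\eta a_x\ne0$. By (2.1), (3.3) and the choice of $(a_x,b_x)$,
$$\begin{aligned}\langle d,z-x\rangle&=\langle Ax-Az,x-z\rangle+\langle Az,x-z\rangle+\eta\langle a_x,x-z\rangle\\&\ge\tfrac12(r-\eta)^2+\eta\big(\sigma(z)-\sigma(x)\big)+\eta\big(\sigma(x)-\eta+b_x-\langle a_x,z\rangle\big)\\&=\tfrac12(r-\eta)^2-2\eta^2+\eta\Delta(x,z).\end{aligned}$$
Because $(r-7\eta)(r+\eta)\ge0$, we have
$$\tfrac12(r-\eta)^2-2\eta^2\ge\tfrac14(r+\eta)^2\ge\tfrac14\|d\|^2.$$
It follows that
$$\langle d,z-x\rangle\ge\tfrac14\|d\|^2+\eta\Delta(x,z)\ge\|d\|\sqrt{\eta\Delta(x,z)}.$$
So $z$ belongs to every $S_t$. Failure would give $S_n\in\mathcal R_0$, that is, $S_n=\emptyset$. □

The second lemma bounds the number of cuts. A small value of $\Delta(x,z)$ confines $z$ to a translate of a shallow cap, while a large value makes the cut deep.

**Lemma 3.4.** *Let $J=\lceil\log_2(8D/\eta)\rceil$, and let $W=W(\eta/8)$ be computed for $(Z,\mathcal F)$. Then $Z\in\mathcal R_n$ for some*
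$$n\le C'J^3(D+W)/\eta,$$
*where $C'$ is an absolute constant.*

*Proof.* Let $k\ge1$ and $n=Jk+1$. Suppose that $Z\notin\mathcal R_n$. We derive an upper bound on $k$.

*A random sequence of cuts.* Starting from $S_0=Z$, we construct random pairs $(x_t,e_t)$, $t=1,\dots,n$, such that
$$S_t=S_{t-1}\cap\mathrm{Cut}(x_t,e_t)\notin\mathcal R_{n-t}.$$
Given $S_{t-1}\notin\mathcal R_{n-t+1}$, every $x\in Z$ has a unit vector $e(x)$ with $S_{t-1}\cap\mathrm{Cut}(x,e(x))\notin\mathcal R_{n-t}$. Draw $x_t$ uniformly from the list given by Proposition 2.6 with $\theta=\eta/4$, and put $e_t=e(x_t)$.

The probability space is finite, and $S_n\neq\emptyset$ for every outcome. Writing $\mathcal G_t$ for the history up to time $t$, we have
$$\mathbb E\big[\langle e_t,z-x_t\rangle\mid\mathcal G_{t-1}\big]\le\eta/4\qquad\text{for every fixed }z\in Z.\tag{3.4}$$

*Localization in a cap.* For integers $1\le s\le n-k$, $0\le\ell<J$ and $0\le i<2^J$, define
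$$K_{s,\ell,i}=Z(a_{x_s},b_{x_s},2^{\ell+1}\eta)-i\eta a_{x_s}.$$
This set depends only on $\mathcal G_s$. Also put
$$\gamma_\ell=2^{\ell/2}\eta,\qquad v_t^\ell(z)=\gamma_\ell-\langle e_t,z-x_t\rangle.$$
We claim that, for every outcome and every $z\in S_n$, there is a triple $(s,\ell,i)$ with
$$z\in K_{s,\ell,i}\qquad\text{and}\qquad v_t^\ell(z)\le0\quad(s<t\le s+k).\tag{3.5}$$

By (3.1), the integers $\ell_t=\lfloor\log_2(\Delta(x_t,z)/\eta)\rfloor$ lie in $\{0,\dots,J-1\}$. There is $s\le n-k$ such that $\ell_t\ge\ell_s$ for $s<t\le s+k$. Otherwise, starting at $s=1$, we could pass to a strictly smaller value $J$ times, using at most $k$ steps each time.

Take $\ell=\ell_s$ and $i=\lfloor-\sigma(z)/\eta\rfloor$. Then $z+i\eta a_{x_s}\in Z$, and
$$b_{x_s}-\langle a_{x_s},z+i\eta a_{x_s}\rangle\le\Delta(x_s,z)<2^{\ell+1}\eta .$$
Hence $z\in K_{s,\ell,i}$. The inequalities in (3.5) follow from $z\in\mathrm{Cut}(x_t,e_t)$ and $\ell_t\ge\ell$. This proves the claim.

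*A lower bound on violation probabilities.* For $0\le j<J$, let
$$p_t^{\ell,j}(z)=\mathbb P\big(v_t^\ell(z)\ge2^{j-1}\gamma_\ell\mid\mathcal G_{t-1}\big).$$
For $z\in Z$ we have $v_t^\ell(z)\le\gamma_\ell+D<2^{J-1}\gamma_\ell$. Therefore
$$v_t^\ell(z)\le\frac{\gamma_\ell}2+\sum_{j=0}^{J-1}2^{j-1}\gamma_\ell\,\mathbf 1_{\{v_t^\ell(z)\ge2^{j-1}\gamma_\ell\}}.$$
By (3.4), the conditional mean of the left side is at least $3\gamma_\ell/4$. Thus, for every outcome,
$$\sum_{j=0}^{J-1}2^jp_t^{\ell,j}(z)\ge\frac12\qquad(z\in Z).\tag{3.6}$$

*An upper bound on violation probabilities.* Put $\tau_j=2^{j-3}\eta$. The set $K_{s,\ell,i}$ lies in a translate of a cap of depth $\delta=2^{j+\ell+1}\eta\ge\tau_j$, and $\sqrt{\tau_j\delta}=2^{j-1}\gamma_\ell$. Consequently
$$\mathrm{ht}(K_{s,\ell,i},2^{j-1}\gamma_\ell)\le\Gamma(\tau_j),\qquad 2^j\Gamma(\tau_j)\le8W/\eta .$$
Proposition 2.5, applied conditionally on $\mathcal G_s$, shows that
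$$\sup_{z\in K_{s,\ell,i}}\ \prod_{t=s+1}^{s+k}\mathbf 1_{\{v_t^\ell(z)\le0\}}\big(1+p_t^{\ell,j}(z)\big)$$
has expectation at most $(k+1)^{\Gamma(\tau_j)}$. There are at most $Q=nJ^22^J$ quadruples $(s,\ell,i,j)$. By Markov's inequality and a union bound, there is an outcome for which each of these suprema is at most $2Q(k+1)^{\Gamma(\tau_j)}$.

Fix such an outcome, a point $z\in S_n$, and a triple satisfying (3.5). We have $1+p\ge2^p$ on $[0,1]$ and $\log_2(2Q)\le6J\log_2(k+1)$. Taking logarithms gives
$$\sum_{t=s+1}^{s+k}p_t^{\ell,j}(z)\le\big(\Gamma(\tau_j)+6J\big)\log_2(k+1)\qquad(0\le j<J).$$
Multiply by $2^j$ and sum over $j$. Using (3.6) and $2^J\le16D/\eta$, we obtain
$$k\le E\log_2(k+1),\qquad\text{where }E=192J(D+W)/\eta .$$

This inequality is false for $k=\lceil3E\log_2E\rceil$, since then $k+1\le E^2$. For that $k$ we must have $Z\in\mathcal R_{Jk+1}$. Finally, (2.2) gives $W\le32D^2/\eta$, so $\log_2E=O(J)$. The stated bound follows. □

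The third lemma turns a tall tree in a slab into a hard nonexpansive operator.

**Lemma 3.5.** *Let $\|a\|=1$ and $0<\varepsilon\le\delta$. Let $S$ be a nonempty subset of $\{b-\delta\le\langle a,\cdot\rangle\le b\}$ of diameter at most $D$, where $D>\varepsilon$. Suppose that, for every nonexpansive $T$ with a fixed point in $S$, a method uses at most $k$ evaluations and returns $x$ with $\langle a,x\rangle\le b$ and $\|x-Tx\|\le\varepsilon$. Then*
$$k+1>\frac{\mathrm{ht}\big(S,\sqrt{128\varepsilon\delta}\,\big)}{6\log_2(D/\varepsilon)}.$$

*Proof.* Suppose that the inequality fails. Put $\gamma=\sqrt{128\varepsilon\delta}$ and $\beta=\gamma/4$. Let $U_0\subset S$ be a $\gamma$-tree of maximal height. Since $\gamma\ge3\varepsilon$, Proposition 2.4 can be used for $k+1$ rounds, with $u_0=a$. We treat the output of the method as one more query.

Let $P$ be the projection onto $a^\perp$. For the query $x_j$, put $u_j=Px_j$. We will answer with
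$$Tx_j=v_j+\big(\min\{\langle a,x_j\rangle,b\}+2\varepsilon\big)a,\tag{3.7}$$
where $v_j\in\mathrm{span}\{u_1,\dots,u_j,e_1,\dots,e_j\}\subset a^\perp$. We maintain, for $i,i'\le j$ and $y\in U_j$,
$$\|v_i-v_{i'}\|\le\|u_i-u_{i'}\|,\qquad\|v_i-y\|^2\le\|u_i-y\|^2-\beta^2.\tag{3.8}$$

In round $j$, Proposition 2.4 provides $e_j$ and $U_j^\pm$ with gap $2\beta$. Choosing $U_j$ suitably, and changing the sign of $e_j$ if necessary, we get $\langle e_j,y\rangle\ge\beta$ for all $y\in U_j$.

Let $V=\mathrm{span}\{u_1,\dots,u_j,e_1,\dots,e_{j-1}\}$. Consider the assignment
$$u_i\mapsto v_i\quad(i<j),\qquad p\mapsto p+\beta e_j\quad(p\in P_VU_j).$$
It is well defined and nonexpansive. Indeed, $u_i,v_i\in V$ and $e_j\perp V$, so (3.8) gives
$$\|v_i-p-\beta e_j\|^2=\|v_i-p\|^2+\beta^2\le\|u_i-p\|^2.$$
By Proposition 2.1(i), it extends to $u_j$ with a value $v_j=v'+\lambda e_j$, where $v'\in V$. Replacing $\lambda$ by $|\lambda|$ increases none of the distances from $v_j$ to the other values. So we may assume $\lambda\ge0$.

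Let $y\in U_j$, $p=P_Vy$ and $\theta=\langle e_j,y\rangle\ge\beta$. We know that $\|v'-p\|^2+(\lambda-\beta)^2\le\|u_j-p\|^2$. Hence
$$\begin{aligned}\|v_j-y\|^2-\|u_j-y\|^2&=\|v'-p\|^2-\|u_j-p\|^2+\lambda^2-2\lambda\theta\\&\le-\beta^2-2\lambda(\theta-\beta)\le-\beta^2.\end{aligned}$$
Thus (3.8) is preserved.

After the last round, choose a remaining point $y$ and set $Ty=y$. For each $j$, the number $w=\min\{\langle a,x_j\rangle,b\}-\langle a,y\rangle$ satisfies $w\le\delta$ and $|w|\le|\langle a,x_j-y\rangle|$. Since $\beta^2=8\varepsilon\delta\ge4\varepsilon\delta+4\varepsilon^2$, (3.8) yields
$$\|Tx_j-y\|^2=\|v_j-Py\|^2+(w+2\varepsilon)^2\le\|u_j-Py\|^2+w^2\le\|x_j-y\|^2.$$
Also $\|Tx_i-Tx_j\|\le\|x_i-x_j\|$, by (3.7) and (3.8).

Proposition 2.1(i) now extends $T$ to a nonexpansive operator on $H$. This operator fixes $y\in S$ and reproduces all the answers. The output $x$ must therefore satisfy $\langle a,x\rangle\le b$. But then (3.7) gives $\langle a,Tx-x\rangle=2\varepsilon$, a contradiction. □

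*Proof of Theorem 3.2.* For the lower bound, apply Lemma 3.5 with $D=2R$ to each nonempty cap of $X$ of depth $\delta\ge128\varepsilon$.

For the upper bound, Lemma 3.3 shows that the initial run in Algorithm 2 succeeds, and that failure at level $c$ implies $c<f^*$. So throughout the algorithm
$$c_-\le f^*,\qquad x_+\in Z_{c_+},\qquad\|x_+-Tx_+\|\le\varepsilon/2 .$$
Let $x$ be the output. Then $x\in X$ and $f(x)\le f^*$. If $x\ne x_+$, then $f(x)=c_-$. Moreover $\langle\nabla f(x),x_+-x\rangle\ge0$, because $f$ is nondecreasing along the segment from $x_0$ to $x_+$. Strong convexity gives
$$\tfrac\alpha2\|x_+-x\|^2\le c_+-c_-\le\alpha\varepsilon^2/32.$$
In either case $\|x-x_+\|\le\varepsilon/4$, so $\|x-Tx\|\le\varepsilon$.

It remains to count evaluations. If $z$ lies in a cap of $Z_c$ of depth $\delta$ defined by (3.2), then
$$\tfrac\alpha2\|z-w\|^2\le f(z)-f(w)-\langle\nabla f(w),z-w\rangle\le\delta\|\nabla f(w)\|\le\alpha R\delta.$$
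Such a cap lies in a ball of radius $\sqrt{2R\delta}$. Every other cap of $Z_c$ lies in a cap of $X$ of the same depth. The effective radius of $Z_c$ at $\eta/8=\varepsilon/112$ is therefore at most $8R+W(\varepsilon/128)$. Algorithm 1 is run $O(\Lambda)$ times, with $J=O(\Lambda)$. Lemma 3.4 completes the proof. □

**Corollary 3.6.** *Assume (A1)–(A3), and let $p\ge1$. Then*
$$N(\varepsilon)=\widetilde O(\varepsilon^{-p})\quad\Longleftrightarrow\quad\Gamma(\varepsilon)=\widetilde O(\varepsilon^{-p}).$$
*If $H$ is infinite-dimensional and $X$ has interior points, then*
$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\log\Gamma(\varepsilon)}{\log(1/\varepsilon)}\in[1,2].$$

*Proof.* The lower bound in Theorem 3.2 gives the implication from left to right. Conversely, since $p\ge1$, the bound on $\Gamma$ and (2.2) give $W(\varepsilon)=\widetilde O(\var
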